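\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\set}[1]{\mathscr{#1}}
\newcommand{\OD}{\set{O}(\set{D}_n)}
\newcommand{\T}{{\sf T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}

\title{On blockwise maximal diagonality of third order symmetric tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

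\begin{document}
\maketitle

\begin{abstract}
In this paper, we consider real third order symmetric tensors of dimension $n$ whose principal subtensors of dimension $k$ are all maximally diagonal. These are the points where a Jacobi-type algorithm with optimal rotations of $k$ coordinates can stop. For $3\le k\le n$, we prove that the squared norm of the diagonal is at least an absolute constant times $k/n^2+k^3/n^3$ of its maximum over all rotations. We show that this bound is optimal up to a factor $O(\log^{12}n)$, even for rotations of the unit tensor. For $k=2$, $n\ge4$ and orthogonally decomposable tensors, we prove the bound $1/(n-2)^2$ and show that it is asymptotically sharp.

\medskip
\noindent\emph{Keywords:} symmetric tensors; maximally diagonal tensors; principal subtensors; Jacobi-type algorithms; orthogonally decomposable tensors

\noindent\emph{MSC:} 15A69, 65F99, 90C26, 60B20
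\end{abstract}

\section{Introduction}

Rotating a symmetric tensor so that its diagonal becomes as large as possible is a basic step of \emph{Independent Component Analysis} \cite{Comon}. The classical method, the Jacobi CoM2 algorithm, rotates two coordinates at a time. Li, Usevich and Comon \cite{LUC} described the third order tensors at which it stops, and showed that they need not be locally optimal. They also asked whether local optimality can be read from the principal subtensors of dimension $3$, and gave a counterexample in dimension $4$ \cite[\S4.2]{LUC}. This leads to a quantitative question: how far from optimal can a tensor be if all its principal subtensors of dimension $k$ are \emph{globally} optimal?

Convergence of Jacobi-type algorithms to stationary points is studied in \cite{LUC18,ULC,Begovic}. The symmetry of best orthogonal approximations and the tensors with an orthonormal basis of eigenvectors, both considered in \cite{LUC}, are investigated further in \cite{MK} and \cite{RSZ}. A matrix question of the same kind as ours, with positive semidefiniteness in place of optimality, is treated in \cite{BDMS}. We know of no earlier answer to the question above.

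\textbf{Notation.}
We write $\set{S}_n$ for the space of real symmetric $n\times n\times n$ tensors. For $\A\in\set{S}_n$, let $\A(x,y,z)=\sum\A_{ijl}x_iy_jz_l$ and $\A(x)=\A(x,x,x)$. The \emph{principal subtensor} $\A^S$ consists of the entries with all indices in $S$. The \emph{unit tensor} is given by $\I(x)=\sum_ix_i^3$. Euclidean and Frobenius norms are written $\|\cdot\|$, and $\|\A\|_\sigma=\max_{\|x\|=1}|\A(x)|$. Banach's theorem \cite{Banach} states that
\[
|\A(x,y,z)|\le\|\A\|_\sigma\|x\|\|y\|\|z\|.
\]
For a matrix $M$, we put $M[x]=x^\T Mx$. The entrywise product is $\circ$, the canonical basis vectors are $e_i$, and $\one$ is the vector of ones. Logarithms are natural. The letter $C$ stands for a positive absolute constant, which may change from line to line.

\textbf{Contribution.}
The current and the best possible size of the diagonal are
\[
D(\A)=\sum_{i=1}^n\A_{iii}^2,\qquad
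F(\A)=\max_{u_1,\dots,u_n\text{ orthonormal}}\ \sum_{i=1}^n\A(u_i)^2 .
\]
The tensor is \emph{maximally diagonal} if $D(\A)=F(\A)$. Let $\rho_{n,k}$ be the infimum of $D(\A)/F(\A)$ over the nonzero $\A\in\set{S}_n$ whose $k$-dimensional principal subtensors are all maximally diagonal. Our main result (Theorems~\ref{thm:lower} and~\ref{thm:upper}) is that, for $3\le k\le n$,
\begin{equation}\label{eq:main}
\frac1C\Big(\frac{k}{n^2}+\frac{k^3}{n^3}\Big)\ \le\ \rho_{n,k}\ \le\
C\Big(\frac{k\log^{8}n}{n^2}+\frac{k^3\log^{12}n}{n^3}\Big).
\end{equation}
Up to logarithms, the guarantee thus grows linearly in the block size until $k=\sqrt n$, and cubically afterwards. The tensors that give the upper bound are rotations of $\I$. Hence exact diagonalizability, even with equal weights, improves the worst case by at most a logarithmic power.

For $k=2$ and $n\ge3$, there is no positive bound for general tensors, so we turn to orthogonally decomposable ones. We prove that
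(i) all stopping points of the Jacobi CoM2 algorithm on these tensors are diagonal if and only if $n\le3$, and
(ii) for $n\ge4$ they satisfy $D/F\ge1/(n-2)^2$, which is attained for $n=4$ and is asymptotically sharp as $n\to\infty$.
We also show that (iii) the smallest block size for which all orthogonally decomposable stopping points are diagonal is of order $n$.

\textbf{Organization.}
Section~\ref{sec:classes} defines the classes and gives a sufficient condition for maximal diagonality. The two inequalities in \eqref{eq:main} are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}. Section~\ref{sec:pairs} deals with $k=2$. Two proofs are postponed to Appendix~\ref{app}.

\section{Classes of blockwise maximally diagonal tensors}\label{sec:classes}

\subsection{Definitions and basic relationships}

As in \cite{LUC}, $\set{D}_n$ is the set of diagonal tensors and $\set{MD}_n$ is the set of maximally diagonal ones. The set $\OD$ of \emph{orthogonally decomposable} tensors consists of the sums $\sum_r\lambda_rv_r^{\otimes3}$ with orthonormal $v_r$. We always have $F(\A)\le\|\A\|^2$, with equality on $\OD$.

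\begin{definition}
For $2\le k\le n$, the class of \emph{blockwise maximally diagonal} tensors is
\[
\set{BD}_{n,k}=\{\A\in\set{S}_n:\ \A^S\in\set{MD}_k\text{ whenever }|S|=k\}.
\]
\end{definition}

In other words, no rotation of $k$ coordinates increases $D(\A)$. The class $\set{BD}_{n,2}$ is the class $\set{JD}_n$ of \emph{Jacobi diagonal} tensors of \cite{LUC}, which has the following description.

\begin{lemma}[{\cite[\S3.3]{LUC}}]\label{lem:ratio}
We have $\A\in\set{JD}_n$ if and only if, for all $i\ne j$, there is $\gamma_{ij}=\gamma_{ji}\in[-1,1/3]$ such that $\A_{ijj}=\gamma_{ij}\A_{iii}$ and $\A_{iij}=\gamma_{ij}\A_{jjj}$.
\end{lemma}

Principal subtensors of a maximally diagonal tensor are maximally diagonal. Therefore
\[
\set{MD}_n=\set{BD}_{n,n}\subseteq\dots\subseteq\set{BD}_{n,3}\subseteq\set{BD}_{n,2}=\set{JD}_n .
\]

\begin{example}\label{ex:basic}
Let $t>0$ and $\A(x)=x_1^3+3tx_1y^2$, where $y=(x_2+\dots+x_n)/\sqrt{n-1}$. Then $D(\A)=1$.

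(i) If $t\le1/3$, then $|\A(x)|\le|x_1|$ for unit $x$, and so $F(\A)=1$. If $t>1/3$, we rotate $\A$ to $x_1^3+3tx_1x_2^2$ and get $F(\A)>1$ from Lemma~\ref{lem:ratio}. A $k$-dimensional principal subtensor is either zero, or of the same form with parameter $t(k-1)/(n-1)$. Hence $\A\in\set{BD}_{n,k}$ if and only if $3t(k-1)\le n-1$. All the above inclusions are thus strict.

(ii) If $t=1$, then $\A(x)=\frac12(x_1+y)^3+\frac12(x_1-y)^3$. This tensor is orthogonally decomposable, has $F(\A)=4$, and lies in $\set{BD}_{n,k}$ for $2\le k\le(n+2)/3$.
\end{example}

\subsection{A sufficient condition for maximal diagonality}

The Hessian test of \cite[\S4]{LUC} certifies a local maximum. In this subsection, we give a test for a global maximum, with a constant that does not depend on the dimension.

\begin{lemma}\label{lem:match}
After reordering and changing signs, any orthonormal basis $u_1,\dots,u_k$ of $\RR^k$ satisfies
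\[
\langle u_i,e_i\rangle\ge0\quad\text{and}\quad
\|u_i\|_\infty^2\le\tfrac12(1+\langle u_i,e_i\rangle)=1-\tfrac14\|u_i-e_i\|^2 .
\]
\end{lemma}
\begin{proof}
Each row and each column of an orthogonal matrix has at most one entry with square larger than $1/2$. Permute the columns to put all such entries on the diagonal, and make the diagonal nonnegative. Then either $\|u_i\|_\infty=\langle u_i,e_i\rangle$ or $\|u_i\|_\infty^2\le1/2$.
\end{proof}

\begin{lemma}\label{lem:test}
Let $\varepsilon=1/150$, and let all diagonal entries of $\B\in\set{S}_k$ be equal to $a>0$. Suppose that the matrix $K=(\B_{iij})_{i,j}$ is symmetric, and that
\[
\|\B-a\I\|_\sigma\le\varepsilon a,\qquad K\succeq(1-\varepsilon)aI .
\]
Then $\B\in\set{MD}_k$.
\end{lemma}
\begin{proof}
We may take $a=1$. Put $\N=\B-\I$. Let $u_i=e_i+d_i$ be a basis as in Lemma~\ref{lem:match}, and let $t_i=\|d_i\|\le\sqrt2$. Since $\N(e_i)=0$ and $\|\I\|_\sigma=1$, Banach's theorem gives
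\[
|\I(u_i)-1|\le3t_i,\qquad|\N(u_i)|\le3\varepsilon t_i,\qquad
|\N(u_i)-3\N(e_i,e_i,d_i)|\le5\varepsilon t_i^2 .
\]
Moreover, $\I(u_i)^2\le\|u_i\|_\infty^2\le1-t_i^2/4$. It follows that
\begin{align*}
\B(u_i)^2&=\I(u_i)^2+2\N(u_i)+2(\I(u_i)-1)\N(u_i)+\N(u_i)^2\\
&\le1+6\N(e_i,e_i,d_i)-(\tfrac14-28\varepsilon-9\varepsilon^2)t_i^2 .
\end{align*}
The matrix $\Delta=[d_1,\dots,d_k]$ satisfies $\Delta+\Delta^\T=-\Delta^\T\Delta$. As $K$ is symmetric,
\[
\sum_i\N(e_i,e_i,d_i)=\tr((K-I)\Delta)=-\tfrac12\tr((K-I)\Delta^\T\Delta)\le\tfrac\varepsilon2\sum_it_i^2 .
\]
Since $31\varepsilon+9\varepsilon^2<1/4$, we obtain $\sum_i\B(u_i)^2\le k=D(\B)$.
\end{proof}

\section{Lower bound for blocks of size $k\ge3$}\label{sec:lower}

\subsection{Two estimates for a single block}

In this subsection, we control a tensor $\B$ by $F(\B)$ in two ways, one for each term of \eqref{eq:main}. The first comes from the usual greedy deflation.

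\begin{lemma}\label{lem:greedy}
For $\B\in\set{S}_k$, we have $\|\B\|^2\le3kF(\B)$.
\end{lemma}
\begin{proof}
Rotate $\B$ so that $|\B_{111}|=\|\B\|_\sigma=s$, and let $\B'=\B^{\{2,\dots,k\}}$. The matrix $(\B_{1ij})$ has spectral norm at most $s$. Hence $\|\B\|^2\le3ks^2+\|\B'\|^2$, while $F(\B)\ge s^2+F(\B')$. The claim follows by induction.
\end{proof}

The second estimate is in the spirit of Pietsch's domination theorem \cite{Pietsch}. We derive it from the fact that no reflection improves a maximally diagonal tensor.

\begin{lemma}\label{lem:dom}
For $\B\in\set{S}_k$, there is a matrix $P\succeq0$ with $\tr P\le CF(\B)$ such that, for all $x,y,z$,
\begin{equation}\label{eq:dom}
|\B(x,y,z)|\le\tfrac32\Big(\sqrt{P[x]}\,\|y\|\|z\|+\sqrt{P[y]}\,\|x\|\|z\|+\sqrt{P[z]}\,\|x\|\|y\|\Big).
\end{equation}
\end{lemma}
\begin{proof}
\textbf{Step 1.} Say that $P\succeq0$ is \emph{dominating} if $\B(v)^2\le P[v]$ for all unit $v$. Let $P$ be a dominating matrix of least trace, which exists by compactness. With independent uniform signs $\epsilon_i$,
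\[
\B(x,y,z)=\tfrac16\,\EE\,\epsilon_1\epsilon_2\epsilon_3\,\B(\epsilon_1x+\epsilon_2y+\epsilon_3z).
\]
Since $\B(v)^2\le\|v\|^4P[v]$ for all $v$, this gives $\B(x,y,z)^2\le\frac{81}{36}(P[x]+P[y]+P[z])$ for unit $x,y,z$. So \eqref{eq:dom} holds by homogeneity, and it remains to bound $\tr P$.

\textbf{Step 2.} After a rotation, we may assume that $\B\in\set{MD}_k$. Put $b_i=\B_{iii}$, so that $F(\B)=\sum b_i^2$. For a unit vector $w$, the vectors $e_i-2w_iw$ form an orthonormal basis. Let
\[
\Delta_i=\B(e_i-2w_iw)-b_i=-6w_i\B(e_i,e_i,w)+12w_i^2\B(e_i,w,w)-8w_i^3\B(w).
\]
Let $g_i=b_iw_i^2$, and let $M$ be the symmetric part of $(b_i\B_{iij})_{i,j}$. The inequality $\sum(b_i+\Delta_i)^2\le\sum b_i^2$ and \eqref{eq:dom} give
\begin{align*}
\sum_i\Delta_i^2&\le12M[w]-24\B(g,w,w)+16\langle g,w\rangle\B(w)\\
&\le12M[w]+36\sqrt{P[g]}+88\|g\|\sqrt{P[w]} .
\end{align*}
Here $\sqrt{P[g]}\le\sum_i|b_i|\sqrt{P_{ii}}\,w_i^2$ and $\|g\|^2\le\sum_ib_i^2w_i^2$. Using $st\le s^2/16+4t^2$, we get
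\[
\sum_i\Delta_i^2\le N[w],\qquad
N=12M+4(36^2+88^2)\Diag(b_i^2)+\tfrac1{16}\big(P+\Diag(P_{ii})\big).
\]
In particular, $N\succeq0$. Since $\tr M=F(\B)$, we also have $\tr N\le CF(\B)+\frac18\tr P$.

\textbf{Step 3.} Fix a unit vector $v$ and an index $j$. Replacing $v$ by $-v$ if necessary, assume that $v_j\le0$. Then $\|e_j-v\|^2\ge2$, and $w=(e_j-v)/\|e_j-v\|$ satisfies $e_j-2w_jw=v$. Therefore
\[
\B(v)^2\le2b_j^2+2\Delta_j^2\le2b_j^2+2N[w]\le2b_j^2+2N_{jj}+2N[v].
\]
Averaging over $j$ shows that $2N+\frac2k(F(\B)+\tr N)I$ is dominating. By the minimality of $P$,
\[
\tr P\le2F(\B)+4\tr N\le CF(\B)+\tfrac12\tr P .\qedhere
\]
\end{proof}

\subsection{From the blocks to the whole tensor}

\begin{theorem}\label{thm:lower}
Let $3\le k\le n$ and $\A\in\set{BD}_{n,k}$. Then
\[
\text{(i)}\quad F(\A)\le\|\A\|^2\le14\,\frac{n^2}{k}\,D(\A),\qquad\qquad
\text{(ii)}\quad F(\A)\le C\,\frac{n^3}{k^3}\,D(\A).
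\]
\end{theorem}
\begin{proof}
(i) Let $S$ be a uniformly random set of $k$ indices. By Lemma~\ref{lem:greedy},
\[
\frac{k(k-1)(k-2)}{n(n-1)(n-2)}\|\A\|^2\le\EE\|\A^S\|^2\le3k\,\EE D(\A^S)=\frac{3k^2}{n}D(\A).
\]
It suffices to note that $3k^2\le14(k-1)(k-2)$.

(ii) Split the indices into $m\le6n/k$ sets $S_1,\dots,S_m$ of size at most $\lfloor k/3\rfloor$, and put $D_\alpha=D(\A^{S_\alpha})$. For each ordered triple $t=(\alpha,\beta,\gamma)$, with repetitions allowed, the subtensor on $S_\alpha\cup S_\beta\cup S_\gamma$ is maximally diagonal. Let $P_t$ be its matrix from Lemma~\ref{lem:dom}, extended by zeros. Then $\tr P_t\le C(D_\alpha+D_\beta+D_\gamma)$, and so
\[
\sum_t\tr P_t\le Cm^2D(\A).
\]
Write a unit vector as $u=\sum_\alpha u^\alpha$, with $u^\alpha$ supported on $S_\alpha$. We have $\A(u)=\sum_t\A(u^\alpha,u^\beta,u^\gamma)$ and $\sum_t\|u^\beta\|^2\|u^\gamma\|^2=m$. By \eqref{eq:dom} and the Cauchy--Schwarz inequality,
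\[
\A(u)^2\le\tfrac94\cdot3m\sum_t\big(P_t[u^\alpha]+P_t[u^\beta]+P_t[u^\gamma]\big).
\]
For an orthonormal basis, $\sum_iP_t[u_i^\alpha]=\sum_{j\in S_\alpha}(P_t)_{jj}\le\tr P_t$. Summing over the basis, we get $F(\A)\le Cm^3D(\A)$.
\end{proof}

\section{Orthogonally decomposable tensors and large blocks}\label{sec:upper}

\subsection{Random circulant matrices}

We look for an orthogonal $Q$ such that $\I(Qx)$ is close to a small multiple of $\I(x)$ on all sparse vectors $x$. The symmetry assumption in Lemma~\ref{lem:test} has to hold exactly, and for this reason we take $Q$ symmetric and circulant.

Index the coordinates by $\ZZ_n$, and let $\hat x(u)=n^{-1/2}\sum_jx_je^{-2\pi\mathrm{i}uj/n}$. For an even function $\eta:\ZZ_n\to\RR$, let $T_\eta$ be the real symmetric circulant matrix with $\widehat{T_\eta x}=\eta\hat x$. Then
\[
T_\eta T_{\eta'}=T_{\eta\eta'},\qquad T_\eta\circ T_{\eta'}=T_{\eta*\eta'},\qquad
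\text{where }(\eta*\eta')(w)=\frac1n\sum_u\eta(u)\eta'(w-u).
\]

\begin{definition}
A random even function $\eta$ is \emph{admissible} if $|\eta|\le2$ and its values on the different classes $\{u,-u\}$ are independent with mean zero.
\end{definition}

Let $\Sigma_s$ be the set of unit vectors of $\RR^n$ with at most $s$ nonzero entries, and put
\[
R(\eta)=\sup_{x\in\Sigma_{2k}}|T_\eta[x]|,\qquad
\delta=\sqrt{\frac kn}\,\log^2n,\qquad
\vartheta=\delta^3+\frac{\delta^2}{\sqrt k}.
\]
Thus $R(\eta)$ is the largest spectral norm of a principal submatrix of $T_\eta$ of size $2k$.

\begin{lemma}\label{lem:random}
Let $3\le k\le n/2$, and let $\xi$ be admissible. Put $\zeta(w)=\xi(w)(\xi*\xi)(w)$ for $w\ne0$, and $\zeta(0)=0$. Then
\[
\text{(i)}\ \ \EE R(\xi)\le C\delta,\qquad
\text{(ii)}\ \ \EE\sup_{x\in\Sigma_k}|\I(T_\xi x)|\le C\vartheta,\qquad
\text{(iii)}\ \ \EE R(\zeta)\le C\vartheta .
\]
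\end{lemma}

Part (i) is a restricted isometry estimate of the type proved by Rudelson and Vershynin \cite{RV}. For the cubic estimates (ii) and (iii), we combine their chaining method with decoupling \cite{PG}. All three parts are proved in Appendix~\ref{app}.

\subsection{A construction in the orbit of the unit tensor}

\begin{theorem}\label{thm:upper}
Let $3\le k\le n$. There is an orthogonal matrix $Q$ such that the tensor $\A(x)=\I(Qx)$ belongs to $\set{BD}_{n,k}$ and
\[
\frac{D(\A)}{F(\A)}\le C\Big(\frac{k\log^{8}n}{n^2}+\frac{k^3\log^{12}n}{n^3}\Big).
\]
\end{theorem}
\begin{proof}
It is enough to achieve $D(\A)/F(\A)\le C\vartheta^2$. Let $\kappa\ge3$ be an absolute constant, fixed in Step 3. If $\kappa\vartheta>1$, take $Q=I$. Otherwise let $c=(\kappa\vartheta)^{1/3}\le1$. Then $\delta\le\kappa^{-1/3}c$, and in particular $k\le\delta^2n\le n/2$.

\textbf{Step 1.} Choose an even function $\varphi:\ZZ_n\to\{-1,1\}$ at random, independently on the classes $\{u,-u\}$ and with mean $c$. Then $\xi=\varphi-c$ is admissible, and $\varphi(0)=1$ with probability at least $1/2$. By Lemma~\ref{lem:random} and Markov's inequality, there is an outcome with
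\[
\varphi(0)=1,\qquad R:=R(\xi)\le C_1\delta,\qquad
\sup_{x\in\Sigma_k}|\I(T_\xi x)|\le C_1\vartheta,\qquad R(\zeta)\le C_1\vartheta,
\]
where $C_1$ is absolute and does not depend on $\kappa$. Let $E=T_\xi$ and $Q=T_\varphi=cI+E$. The matrix $Q$ is orthogonal. The matrix
\[
K=(\A_{iij})_{i,j}=(Q\circ Q)Q
\]
is symmetric and circulant. In particular, all $\A_{iii}$ have the same value $a$.

\textbf{Step 2.} Let $x\in\Sigma_k$ have support $S$. In the expansion
\[
\A(x)=c^3\I(x)+3c^2\I(x,x,Ex)+3c\,\I(x,Ex,Ex)+\I(Ex),
\]
the two middle terms involve only the restriction of $Ex$ to $S$, whose norm is at most $R$. Thus
\begin{equation}\label{eq:close}
|\A(x)-c^3\I(x)|\le\beta c^3,\qquad\text{where }\ \beta c^3:=3c^2R+3cR^2+C_1\vartheta .
\end{equation}
Next, we have
\[
K=(c^2+2cE_{00})(cI+E)+c\,E\circ E+T_{\xi(\xi*\xi)} .
\]
For the first term, we use $|E_{00}|\le R$ and $|E[x]|\le R$. For the second, we use $|(E\circ E)[x]|\le\max_{i\in S}\sum_{j\in S}E_{ij}^2\le R^2$. For the third, $\xi(0)\ge0$ and $(\xi*\xi)(0)\ge0$ give $T_{\xi(\xi*\xi)}\succeq T_\zeta$. Altogether,
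\begin{equation}\label{eq:K}
K[x]\ge c^3-3c^2R-3cR^2-C_1\vartheta=(1-\beta)c^3 .
\end{equation}

\textbf{Step 3.} We have $\beta\le3C_1\kappa^{-1/3}+3C_1^2\kappa^{-2/3}+C_1\kappa^{-1}$. Fix $\kappa$ so that this is at most $1/400$. Taking $x=e_0$ in \eqref{eq:close} gives $|a-c^3|\le\beta c^3$, so $2\beta c^3\le a/150$. By \eqref{eq:close} and \eqref{eq:K}, every $\A^S$ with $|S|=k$ satisfies the assumptions of Lemma~\ref{lem:test}. Hence $\A\in\set{BD}_{n,k}$. Finally, $F(\A)=n$ and $D(\A)=na^2\le2n\kappa^2\vartheta^2$.
\end{proof}

\subsection{Block sizes that force diagonality}

\begin{proposition}\label{prop:exact}
The set $\set{BD}_{n,k}\cap\OD$ is strictly larger than $\set{D}_n$ if $2\le k\le(n+2)/3$. It equals $\set{D}_n$ if $35n/36<k\le n$.
\end{proposition}
\begin{proof}
The first claim is Example~\ref{ex:basic}~(ii). For the second, let $\A=\sum_r\lambda_rv_r^{\otimes3}\in\set{BD}_{n,k}$, where the $v_r$ are the rows of an orthogonal matrix $V$. Put
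\[
\Omega=\|\A\|^2-D(\A),\qquad
\Psi=\sum_{i\ne j}\sum_l\A_{ijl}^2=\sum_r\lambda_r^2\Big(1-\sum_iV_{ri}^4\Big),\qquad
w(V)=\sum_r\lambda_r^2(1-V_{rr}).
\]
An off-diagonal index triple contains at least two unequal pairs, so $\Psi\le\Omega\le\frac32\Psi$. Since $1-t^4\le4(1-t)$, we get $\Omega\le6w(V)$, whatever $V$ is. We order and sign the $v_r$ as in Lemma~\ref{lem:match}, and then also $w(V)\le2\Psi\le2\Omega$.

Let $|S|=k$. By the polar decomposition, there is an orthogonal $U$ acting on the coordinates in $S$ such that $(VU)_{SS}=H:=(V_{SS}V_{SS}^\T)^{1/2}$. As $H\succeq H^2$,
\[
w(VU)\le\sum_{r\notin S}\lambda_r^2(1-V_{rr})+\sum_{r\in S}\lambda_r^2\sum_{j\notin S}V_{rj}^2 .
\]
For a uniformly random $S$, the right side has mean at most $3(1-k/n)w(V)$, because $1-V_{rr}^2\le2(1-V_{rr})$. The transformation $U$ cannot decrease $\Omega$, so $\Omega\le6w(VU)$ for each $S$. It follows that $\Omega\le36(1-k/n)\Omega$, and hence $\Omega=0$.
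\end{proof}

\section{Orthogonally decomposable Jacobi diagonal tensors}\label{sec:pairs}

\subsection{Lower bound and smallest dimension}

The tensor $x_1x_2x_3$ considered in \cite{LUC} is Jacobi diagonal and has zero diagonal, so $\rho_{n,2}=0$ for $n\ge3$. This cannot happen for a nonzero tensor in $\OD$.

\begin{proposition}\label{prop:pair}
Let $\A\in\set{JD}_n\cap\OD$.\\
(i) If $n\le3$, then $\A$ is diagonal.\\
(ii) If $n\ge4$, then $D(\A)\ge F(\A)/(n-2)^2$.
\end{proposition}
\begin{proof}
Part (i) is proved in Appendix~\ref{app}. For (ii), let $\A=\sum_r\lambda_rv_r^{\otimes3}$. The vector with entries $\sum_i\A_{iij}$ equals $\sum_r\lambda_rv_r$. By Lemma~\ref{lem:ratio},
\[
F(\A)=\sum_r\lambda_r^2=\sum_j\A_{jjj}^2\Big(1+\sum_{i\ne j}\gamma_{ij}\Big)^2 .
\]
The number in parentheses lies in $[2-n,(n+2)/3]$, and $(n+2)/3\le n-2$.
\end{proof}

By Example~\ref{ex:basic}~(ii), the conclusion of (i) fails for every $n\ge4$, and (ii) is attained for $n=4$.

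\subsection{Examples from block designs}

In this subsection, we construct tensors with all ratios $\gamma_{ij}$ close to $-1$. A \emph{$2$-design} is a list of $n$ subsets $B_1,\dots,B_n$ of size $h$ of a set of $r$ points, $0<h<r$, such that all points lie in equally many subsets, and so do all pairs of points. Put $p=h/r$ and
\[
y_i=\frac{\one_{B_i}-p\one}{\sqrt{rp(1-p)}}\in\RR^r,\qquad
\tau=\frac{(r-2h)\sqrt{r-1}}{\sqrt{h(r-h)}},\qquad
\mu=\Big(1-\frac1r\Big)(\tau-2).
\]

\begin{lemma}\label{lem:design}
For each $2$-design with $\mu\ne1$, there is a tensor $\A=\sum_{s=1}^rv_s^{\otimes3}\in\OD$ with equal nonzero diagonal entries such that
\[
\frac{\A_{iij}}{\A_{jjj}}=\frac{\mu\langle y_i,y_j\rangle-1}{\mu-1}=:\gamma_{ij},\qquad
\frac{D(\A)}{F(\A)}=\frac{(\mu-1)^2}{n^2}.
\]
\end{lemma}
\begin{proof}
The $y_i$ are unit vectors orthogonal to $\one$. The design property gives $\sum_iy_i=0$ and $\sum_iy_iy_i^\T=\frac n{r-1}(I-\frac1r\one\one^\T)$. Let $x_i=\sqrt{r(r-1)}\,y_i-\one$. Then $\sum_ix_ix_i^\T=nrI$, so the rows $v_s$ of $(nr)^{-1/2}[x_1,\dots,x_n]$ are orthonormal.

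The entries of $x_i+\one$ take two values, with sum $\tau$ and product $1-r$. Therefore
\[
x_i\circ x_i=(\tau-2)x_i+(r+\tau-2)\one .
\]
Since $\langle x_i,x_j\rangle=r(r-1)\langle y_i,y_j\rangle+r$ and $\langle\one,x_j\rangle=-r$, we obtain, for all $i,j$,
\[
\A_{iij}=(nr)^{-3/2}\langle x_i\circ x_i,x_j\rangle=r^{1/2}n^{-3/2}\big(\mu\langle y_i,y_j\rangle-1\big).
\]
Together with $F(\A)=r$, this proves both formulas.
\end{proof}

\begin{example}
If $r=n$, then $\A$ is a rotation of $\I$, and $\langle y_i,y_j\rangle=-1/(n-1)$ for $i\neq j$.

(i) The seven singletons of a set of seven points give $\mu=18/7$ and $\gamma_{ij}=-10/11$. So $\A\in\set{JD}_7$, and $D/F=(11/49)^2\approx0.05$.

(ii) A symmetric $2$-$(31,10,3)$ design \cite{CD} gives $\mu\approx2.088$ and $\gamma_{ij}\approx-0.983$. So $\A\in\set{JD}_{31}$, and $D/F\approx1/812$. The bound of Proposition~\ref{prop:pair} is $1/841$.
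\end{example}

\begin{theorem}\label{thm:pair}
As $n\to\infty$,
\[
\inf\Big\{\frac{D(\A)}{F(\A)}:\ 0\ne\A\in\set{JD}_n\cap\OD\Big\}=\frac{1+o(1)}{n^2}.
\]
\end{theorem}
\begin{proof}
In view of Proposition~\ref{prop:pair}, we only need examples. Let $r$ be a large prime, and let $\chi$ be the quadratic character of $\mathbb F_r$. Weil's bound \cite[Theorem 5.41]{LN} states that $|\sum_t\chi(q(t))|\le(\deg q-1)\sqrt r$ for any polynomial $q$ that is not a constant multiple of a square.

Let $q(t)=t(t-1)(t-3)$. The set $\{t:\chi(q(t))=1\}$ has $r/2+O(\sqrt r)$ elements. By adding or removing $O(\sqrt r)$ elements, we get a set $B$ of size $h=\lfloor r/2-r^{1/2}-r^{1/4}\rfloor$. The $r(r-1)$ affine bijections $\ell$ of $\mathbb F_r$ act $2$-transitively, so the sets $\ell^{-1}(B)$ form a $2$-design. For this design,
\[
\mu=2+4r^{-1/4}+O(r^{-1/2}).
\]
The vector $\sqrt r\,y_\ell$ has bounded entries, and they differ from $\chi(q(\ell(t)))$ by $O(r^{-1/2})$ at all but $O(\sqrt r)$ points. Hence
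\[
\langle y_\ell,y_{\ell'}\rangle=\frac1r\sum_t\chi\big(q(\ell(t))\,q(\ell'(t))\big)+O(r^{-1/2}).
\]
For $r>7$, no affine map other than the identity preserves $\{0,1,3\}$. Indeed, a transposition would make one of these points the midpoint of the other two, and the cycle $0\mapsto1\mapsto3\mapsto0$ would force $7=0$. Thus, for $\ell\ne\ell'$, the two cubics have different sets of simple roots, and Weil's bound gives $\langle y_\ell,y_{\ell'}\rangle=O(r^{-1/2})$.

By Lemma~\ref{lem:design}, all ratios equal $-1+4r^{-1/4}+O(r^{-1/2})$, and so lie in $(-1,0)$. The tensor is therefore Jacobi diagonal, of dimension $n_r=r(r-1)$, with $D/F=(1+o(1))/n_r^2$. For a general $n$, take the largest prime $r$ with $n_r\le n$ and pad the tensor with zeros. This preserves Jacobi diagonality, orthogonal decomposability and $D/F$. By the prime number theorem, $n_r=(1-o(1))n$.
\end{proof}

\begin{remark}
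The tensors in this proof have rank about $\sqrt n$. For comparison, a uniformly random unit vector $u$ satisfies $\EE u_1^6=15/(n(n+2)(n+4))$. So a uniformly random rotation of any nonzero $\A\in\OD$ has mean ratio $D/F=15/((n+2)(n+4))$. The Jacobi CoM2 algorithm can thus stop, on exactly diagonalizable data, at a value about $15$ times smaller than the mean value of a random rotation.
\end{remark}

\section{Conclusions}

For $3\le k\le n$, we determined up to logarithmic factors what the maximal diagonality of all $k$-dimensional principal subtensors guarantees about a third order symmetric tensor. For pairs of indices and orthogonally decomposable tensors, we found the asymptotically exact answer. These results concern the points at which an algorithm can stop; we make no claim about how often a random start leads to them. It remains open to find the correct logarithmic factors in \eqref{eq:main} and the exact threshold in Proposition~\ref{prop:exact}.

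\appendix
\section{Remaining proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:random}]
Write $\|x\|_*=\max_u|\hat x(u)|$, and note that $\vartheta\ge\sqrt k/n$.

\textbf{Step 1.} We construct nets by Maurey's empirical method, as in \cite{RV}. Let $s\in\{k,2k\}$ and $h_j=2^{-j}\sqrt{s/n}$. Any $x\in\Sigma_s$ has $\|x\|_1\le\sqrt s$. It is therefore the mean of a random vector $X$ with values in $\{0,\pm\sqrt s\,e_i\}$, and $\|X\|_*\le h_0$.

By Hoeffding's inequality and a union bound over $u$, the average of $M=\lceil C4^j\log n\rceil$ independent copies of $X$ is within $h_j/2$ of $x$ in $\|\cdot\|_*$ with positive probability. There are at most $(2n+1)^M$ possible averages. Choose a point of $\Sigma_s$ within $h_j/2$ of each average, whenever one exists. For $j\ge1$, this gives a map $\pi_j:\Sigma_s\to\Sigma_s$ with at most $\exp(C4^j\log^2n)$ values and with $\|x-\pi_jx\|_*\le h_j$.

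Put $\pi_0x=0$, $d_jx=\pi_jx-\pi_{j-1}x$ and $J=\lceil2\log_2n\rceil$. Then
\[
\|d_jx\|_*\le3h_j,\qquad\|x-\pi_Jx\|\le\sqrt n\,h_J\le n^{-3/2}.
\]

\textbf{Step 2.} Let $\eta$ be admissible. For fixed real vectors $y,g$, we have
\[
\langle T_\eta y,g\rangle=\sum_u\eta(u)\hat y(u)\overline{\hat g(u)} .
\]
After grouping $u$ with $-u$, Hoeffding's lemma shows that this variable is subgaussian with variance proxy $C\|y\|_*^2\|g\|^2$. Suppose that $g_j(x)$ is independent of $\eta$, depends on $x$ only through $(\pi_jx,\pi_{j-1}x)$, and has norm at most a fixed number $\Gamma$. The standard bound for a maximum of subgaussian variables gives
\begin{equation}\label{eq:chain}
\sum_{j=1}^J\EE\sup_{x\in\Sigma_s}|\langle T_\eta d_jx,g_j(x)\rangle|
\le C\sum_{j=1}^J(2^j\log n)\,h_j\Gamma\le C\delta\Gamma .
\end{equation}
Take $s=2k$ and $g_j(x)=\pi_jx+\pi_{j-1}x$. The inner products in \eqref{eq:chain} then add up to $T_\eta[\pi_Jx]$, which differs from $T_\eta[x]$ by at most $4n^{-3/2}$. This proves (i) for every admissible function.

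\textbf{Step 3.} Let $\Lambda(\eta)=\sup_{x\in\Sigma_k}\|T_\eta x\|_4$. For $x\in\Sigma_k$, the $k$ largest entries of $T_\eta x$ in absolute value have Euclidean norm at most $R(\eta)$, since their positions and the support of $x$ fit in $2k$ indices. The other entries are then at most $R(\eta)/\sqrt k$, and $\|T_\eta x\|\le2$. Hence $\Lambda(\eta)^4\le R(\eta)^4+4R(\eta)^2/k$. By (i) and Jensen's inequality,
\[
\EE\Lambda(\eta)\le C\big(\delta+(\delta/\sqrt k)^{1/2}\big).
\]
Now let $\eta_1,\eta_2,\eta_3$ be independent and admissible, and put $\Phi(x,y,z)=\I(T_{\eta_1}x,T_{\eta_2}y,T_{\eta_3}z)$. With $s=k$, the value $\Phi(\pi_Jx,\pi_Jx,\pi_Jx)$ equals
\[
\sum_{j=1}^J\big(\Phi(d_jx,\pi_jx,\pi_jx)+\Phi(\pi_{j-1}x,d_jx,\pi_jx)+\Phi(\pi_{j-1}x,\pi_{j-1}x,d_jx)\big).
\]
The first term is $\langle T_{\eta_1}d_jx,g_j(x)\rangle$ with $g_j(x)=(T_{\eta_2}\pi_jx)\circ(T_{\eta_3}\pi_jx)$. Conditionally on $\eta_2$ and $\eta_3$, we apply \eqref{eq:chain} with $\Gamma=\Lambda(\eta_2)\Lambda(\eta_3)$. By independence, $\EE\Gamma\le C(\delta^2+\delta/\sqrt k)$. The other two terms are treated in the same way, using the randomness of $\eta_2$ and of $\eta_3$. Replacing $\pi_Jx$ by $x$ costs at most $24n^{-3/2}$. Thus
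\begin{equation}\label{eq:dec}
\EE\sup_{x\in\Sigma_k}|\I(T_{\eta_1}x,T_{\eta_2}x,T_{\eta_3}x)|\le C\vartheta .
\end{equation}

\textbf{Step 4.} Color the classes $\{u,-u\}$ independently and uniformly with $1,2,3$, independently of $\xi$. Let $\xi_i$ equal $\xi$ on the classes of color $i$, and zero elsewhere. For a fixed coloring, $\xi_1,\xi_2,\xi_3$ are independent and admissible. We denote the mean over colorings by $\EE'$. We have
\[
\I(T_\xi x)=n^{-1/2}\sum_{u+v+w=0}\xi(u)\xi(v)\xi(w)\,\hat x(u)\hat x(v)\hat x(w).
\]
The terms with $u,v,w$ in three different classes add up to $27\,\EE'\,\I(T_{\xi_1}x,T_{\xi_2}x,T_{\xi_3}x)$. In each other term, two of the indices agree up to sign. For $x\in\Sigma_k$, these terms contribute at most
\[
6\cdot8\,n^{-1/2}\|x\|_*\sum_u|\hat x(u)|^2\le48\sqrt k/n .
\]
So (ii) follows from \eqref{eq:dec}.

\textbf{Step 5.} If $w\ne0$, the classes of $w$, $u$ and $w-u$ are different for all but at most six values of $u$. If $w=0$, both $\zeta$ and $\xi_1*\xi_2$ vanish at $w$. Hence, for all $w$,
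\[
\big|\zeta(w)-27\,\EE'\,\xi_3(w)(\xi_1*\xi_2)(w)\big|\le48/n .
\]
Fix the coloring. Given $\xi_2$, the value $(\xi_1*\xi_2)(w)$ is a sum of at most $n$ independent centered terms bounded by $8/n$. Thus $\EE\|\xi_1*\xi_2\|_\infty\le C\sqrt{\log n/n}$. Given $\xi_1$ and $\xi_2$, the function $\xi_3(\xi_1*\xi_2)$ is $\|\xi_1*\xi_2\|_\infty$ times an admissible function. Since $R$ is a seminorm bounded by $\|\cdot\|_\infty$, part (i) yields
\[
\EE R(\zeta)\le C\delta\sqrt{\log n/n}+48/n\le C\vartheta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pair} (i)]
By padding with zeros, we may assume that $n=3$. Let $a,b,c$ be the diagonal entries, $g=\A_{123}$, and $(x,y,z)=(\gamma_{23},\gamma_{13},\gamma_{12})\in[-1,1/3]^3$. The slices of an orthogonally decomposable tensor commute. In particular, $\sum_l\A_{12l}^2=\sum_l\A_{11l}\A_{22l}$ and $\sum_l\A_{11l}\A_{23l}=\sum_l\A_{12l}\A_{13l}$, that is,
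\begin{align}
g^2&=z(1-z)(a^2+b^2)+xyc^2,\label{eq:c1}\\
ag(1-y-z)&=bc(yz-xz-xy).\label{eq:c2}
\end{align}
Both equations remain true when the pairs $(a,x),(b,y),(c,z)$ are permuted.

Suppose first that a diagonal entry vanishes, say $a=0$. If $b=c=0$, then \eqref{eq:c1} gives $g=0$, and $\A=0$. Otherwise the permutations of \eqref{eq:c2} give $g=0$. Those of \eqref{eq:c1} then give $x=0$ and $zb=yc=0$, so $\A$ is diagonal.

Now let $abc\ne0$, and assume that $x\le y\le z$. Multiplying two versions of \eqref{eq:c2}, we get
\begin{equation}\label{eq:c3}
g^2(1-y-z)(1-x-z)=c^2\big(x^2y^2-z^2(x-y)^2\big)\le c^2x^2y^2 .
\end{equation}
We exclude three cases.

(a) Let $z>0$ and $xy\ge0$. The factors $1-y-z$ and $1-x-z$ are positive, and are at least $|y|$ and $|x|$ respectively. So \eqref{eq:c3} gives $g^2\le xyc^2$, contrary to \eqref{eq:c1}.

(b) Let $x<0<y$. A permutation of \eqref{eq:c1} gives $|x|c^2\le yza^2$. Then \eqref{eq:c1} gives $g^2\ge(\frac23-y^2)za^2\ge\frac59za^2$. But a permutation of \eqref{eq:c3} gives $g^2\le\frac94a^2y^2z^2\le\frac1{12}za^2$.

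(c) Let $x<0$ and $z\le0$. A permutation of \eqref{eq:c1} gives $yza^2>|x|c^2$, so $y,z<0$. Then \eqref{eq:c1} gives $xyc^2>|z|a^2$. Multiplying the two inequalities, we get $y^2>1$.

Hence $x=y=z=0$, and $g=0$ by \eqref{eq:c1}.
\end{proof}

\end{document}
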